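# ON FRACTIONAL FUNCTIONS WITH FLAT LEVELS – SHARP PICARD-TYPE THEOREMS FOR PSEUDOLINEARITY

Claude

*Autonomous unpublished manuscript*

*MSC 2020:* 90C32, 26B25, 32A20, 30D35, 52C35

*Keywords:* Fractional function, pseudolinearity, flat level, value distribution, elliptic function.

**Abstract:** Let $f$ be a quotient of two entire functions of several variables, with no restriction on degree or growth. Call a level of $f$ flat if the whole complex level set is a union of hyperplanes. We prove that seven flat levels, or five consisting of real hyperplanes, force $f$ to be a function of one linear fractional function. With one level fewer the only exceptions are $\operatorname{sl}x/\operatorname{sl}y$ (sl is the lemniscatic sine) and $\sin x/\sin y$, respectively, up to affine substitutions and Möbius changes of the values. A function depending essentially on three, four, or at least five variables has at most 4, 3, or 2 flat levels. These bounds are sharp, and we determine all extremal functions of three and of four variables.

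## 1. Introduction

Linear fractional functions are pseudolinear, that is, both pseudoconvex and pseudoconcave. Since the work of Martos [13] it has been asked which other fractional functions have this property. For two classes with quadratic numerator the answer was given in [5, 6, 16].

Komlósi [11] discovered that these answers follow from a much weaker assumption. At a point with nonzero gradient, *local pseudolinearity* means that the level set coincides near the point with a hyperplane. He showed that two or three such points, with different function values, already give the known canonical forms. For a quadratic fraction $g/h$, one such point with value $\lambda$ makes $g-\lambda h$ a product of real affine functions. So his theorems say that a few levels made of hyperplanes determine the form of the function.

The purpose of this paper is to find the exact extent of this phenomenon when $g$ and $h$ are arbitrary entire functions on $\mathbb C^n$. We assume that $f=g/h$ is nonconstant and that the zero sets of $g$ and $h$ have no common component.

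**Definition 1.** The *level* $\lambda\in\mathbb C\cup\{\infty\}$ of $f$ is the zero set of $g-\lambda h$ (of $h$, if $\lambda=\infty$). It is *flat* if it is a union of hyperplanes, possibly empty, and *real flat* if all these hyperplanes have real equations.

**Definition 2.** The *number of essential variables* $e(f)$ is the least $m$ such that $f=\psi(\ell_1/\ell_0,\dots,\ell_m/\ell_0)$ with affine $\ell_i$ and with $\psi$ meromorphic on $\mathbb C^m$. We call $f$ *equivalent* to $f_0$ if $f=M\circ f_0\circ L$, where $L$ is a surjective affine map and $M$ is a Möbius transformation.

If $e(f)=1$, all levels are flat. This is the pseudolinear case. The extremal functions in the other cases will be

$$f_1=\frac{\sin x}{\sin y},\qquad f_2=\frac{\operatorname{sl}x}{\operatorname{sl}y},$$

$$f_3=\frac{\sigma(\theta x)\,\sigma(\theta y)\,\sigma(\theta z)}{\sigma(x+y+z)\,\sigma(x+\omega y+\omega^2z)\,\sigma(x+\omega^2y+\omega z)},$$

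$$f_4=\frac{(\varphi(x_1)-\varphi(x_2))(\varphi(x_3)-\varphi(x_4))}{(\varphi(x_1)-\varphi(x_4))(\varphi(x_3)-\varphi(x_2))}.$$

Here $\omega=e^{2\pi i/3}$, $\theta=\sqrt{-3}$, and $\sigma$ is the Weierstrass sigma function of $\mathbb Z[\omega]$. The function $\varphi$ is one of the following: $\cos$; $\wp$ for any lattice; $\wp^2$ for $\mathbb Z[i]$; $\wp'$ or $\wp^3$ for $\mathbb Z[\omega]$. We prove that the largest possible numbers of levels are as follows, where "only" means up to equivalence.

| $e(f)$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| flat levels | 6 (only $f_2$) | 4 (only $f_3$) | 3 (only $f_4$) | 2 |
| real flat levels | 4 (only $f_1$) | 3 | 3 (only $f_4$, $\varphi=\cos$) | 2 |

The closest earlier results concern compact manifolds. For rational $f$ with irreducible generic level, Pereira and Yuzvinsky [15] obtained the bounds 5, 3 and 2 for $e(f)\ge2$, $\ge3$ and $\ge5$, and Yuzvinsky [19] lowered 5 to 4. The functions $f_2$ and $f_3$ exceed these bounds. Pereira and Pirio [14, Th. 4] proved the bound six on two-dimensional complex tori, and the configuration of $f_2$ underlies their web $\mathcal E_7$. We assume neither periodicity nor a growth bound. In the extremal cases classified here, periodicity is part of the conclusion.

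## 2. Local analysis of flat levels

Fix $k\ge3$ flat levels, with defining functions $F_1,\dots,F_k$ as in Def. 1. Any three of these satisfy a linear relation with nonzero coefficients. The hyperplanes of the $k$ levels make up a locally finite family, divided into $k$ *classes*.

A *form* is an affine function defining one of the hyperplanes. Its *weight* is the multiplicity of that hyperplane in the corresponding $F_a$. Proportional forms are counted once. A *base point* is a common zero of $g$ and $h$, so a point lying on two classes is a base point and lies on all classes. A *vertex* is a base point at which $n$ linearly independent forms vanish.

**Lemma 1.** (i) *If all the hyperplanes are parallel to a vector $v$, then $f$ is invariant under translations along $v$. If all contain one point, then $e(f)<n$.*

(ii) *At a base point the lowest homogeneous terms of $F_1,\dots,F_k$ have the same degree $w$ and lie in a pencil. If only one hyperplane of each class passes through the point, then $w=1$.*

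(iii) *If $n\ge2$ and the linear parts of the forms span $(\mathbb C^n)^*$, then every hyperplane of the family contains a vertex.*

**Proof.** (i) On a generic line parallel to $v$, the function $f$ omits three values, so it is constant by Picard's theorem. If $p$ is a common point, the same applies to $t\mapsto f(p+e^tv)$ for generic $v$. Then $f$ is a quotient of homogeneous polynomials in $x-p$ of equal degree.

(ii) The lowest terms are pairwise coprime products of linear functions, so no two of them can cancel in a three-term relation. Hence the degrees agree, and the relations hold for the lowest terms. For $w\ge2$, the $w$-th powers of three pairwise independent linear functions are linearly independent.

(iii) Suppose only one class is nonempty. After a Möbius transformation $f=e^u$ with $u$ entire, and that class is the union of the disjoint sets $\{u=2\pi ij\}$, $j\in\mathbb Z$. At least two of these are nonempty, so all the hyperplanes are parallel, a contradiction.

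Thus two classes are nonempty. As not all hyperplanes are parallel, there is a base point. Every hyperplane meets one of another class through this point. Complete their linear parts to a basis to obtain a vertex. $\Diamond$

By (i) we may divide out the directions common to all the hyperplanes. **From now on the linear parts of the forms span $(\mathbb C^n)^*$.** The original function then has $e(f)\le n$, and equality implies that the hyperplanes have no common point. For real hyperplanes the reduction is made by a real map.

We use the following case of the Kempf–Ness theorem; see [2] for the real version.

**Proposition 1** [9]**.** *Let finitely many nonzero vectors $v\in\mathbb C^n$ have positive integer weights $m_v$ with sum $N$. Suppose that every subspace of dimension $s$, $0<s<n$, carries weight less than $sN/n$. Then for some Hermitian inner product the orthogonal projections $\pi_v$ onto $\mathbb Cv$ satisfy $\sum m_v\pi_v=(N/n)I$.*

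The next proposition concerns finite configurations. It is only a tool here, and we claim no novelty for it. The uniqueness of the Hesse configuration among finite 4-nets is the subject of [3]. For scaling arguments and tight frames in incidence geometry see [4, 7].

**Proposition 2.** *If $n\ge2$, then $(k-2)(n-2)\le2$. In case of equality, the linear functions centred at any vertex have an inner product and an orthonormal basis in which the forms through the vertex are as follows.*

(i) *For $(k,n)=(3,4)$ they are $x_i-\zeta x_j$, $\zeta^m=1$, for some $m\ge2$. The classes correspond to the partitions $12|34$, $13|24$, $14|23$.*

(ii) *For $(k,n)=(4,3)$ they are $x,y,z$ and $x+\xi y+\eta z$, $\xi^3=\eta^3=1$. The classes are the four orthogonal triples, and any one of them can be taken as $\{x,y,z\}$.*

*In both cases, for forms $u,v$ of different classes, the number*

$$c(u,v)=\langle v,u\rangle/\langle u,u\rangle$$

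*is nonzero and is the same at all vertices on $u=v=0$.*

**Proof.** Consider the forms through a vertex. Each class has weight $w$. By Lemma 1(ii), applied at a generic point of an intersection, all classes have equal weight in any subspace spanned by forms not all of one class. Any two classes span the whole space, since their products generate the pencil.

We first check the hypothesis of Prop. 1. Let $U$ be spanned by forms, with $0<s=\dim U<n$, and let class $a$ have weight $t>0$ in $U$. There are at least $n-s$ different spaces $U'=U+\mathbb Cv$, where $v\notin U$ is a form not of class $a$.

If $U$ contains only class $a$, then every other class has weight at least $t$ in each $U'\setminus U$. So $U$ has weight $t\le w/(n-s)<skw/n$.

Otherwise $s\ge2$. The planes joining $v$ to the forms of class $a$ in $U$ contain forms of a third class, of total weight at least $t$, outside $U$. Hence every class has weight at least $t$ in $U'\setminus U$. So $U$ has weight $kt\le kw/(n-s+1)<skw/n$.

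Take the inner product of Prop. 1, and let $A_a=\sum m_v\pi_v$, summed over class $a$. Then

$$\sum_{a\ne b}\operatorname{tr}A_aA_b=\frac{k^2w^2}{n}-\sum_a\operatorname{tr}A_a^2\le\frac{k(k-1)w^2}{n}.\tag{1}$$

Let $E$ run over the planes spanned by two forms of different classes. Let $w_E$ be the weight of a class in $E$, and $A_{a,E}$ the corresponding part of $A_a$. We have $\sum w_E^2=w^2$, and the left side of (1) equals

$$\sum_E\Big[\operatorname{tr}\Big(\sum_aA_{a,E}\Big)^2-\sum_a\operatorname{tr}A_{a,E}^2\Big]\ge\Big(\frac{k^2}2-k\Big)w^2.$$

This proves the inequality.

In case of equality, $A_a=(w/n)I$, each $E$ contains just one form of each class (so $w_E=1$), and the centroid of these $k$ points of the round sphere $\mathbb P(E)$ is its centre. For $k=3$ they form an equilateral triangle on a great circle.

For $k=4$ their chordal distances satisfy $d_{12}=d_{34}$, $d_{13}=d_{24}$, $d_{14}=d_{23}$, and $d_{12}^2+d_{13}^2+d_{14}^2$ is fixed. So the distances are determined by the cross-ratio, which is that of the four levels. Thus, for unit forms of different classes, $|\langle u,v\rangle|^2$ depends only on the classes. By $A_a=(w/3)I$ it equals $1/3$, so the four points form a regular tetrahedron.

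Let $r_u$ be the unitary reflection multiplying the form $u$ by $e^{2\pi i/(k-1)}$. In each $E\ni u$ it permutes the other forms cyclically. The permutation of the classes does not depend on $E$, because the cross-ratio does not. So $r_u$ preserves the pencil, and also its unique member divisible by $u$.

The group $W$ generated by the $r_u$ therefore permutes the forms and the classes. Forms of different classes are never orthogonal. Hence $W$ is irreducible, and an element fixing all forms up to scalars is a scalar whose determinant has order dividing $k-1$. So $W$ is finite.

We apply the Shephard–Todd classification [12, 17]. In rank three, the only irreducible group generated by reflections of order three is $G_{25}$. Its twelve mirrors form one orbit, and this gives (ii).

In rank four, the irreducible groups generated by one conjugacy class of reflections of order two are $G(m,m,4)$, $S_5$, $H_4$, $G_{29}$ and $G_{31}$. The last four have no composition factor of order three. For $k=3$ our reflections are conjugate and $W$ maps onto $S_3$. So $W=G(m,m,4)$. Since orthogonal forms belong to the same class, this gives (i).

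Finally, write the forms other than $u$ in the plane of $u,v$ as $v+t_ju$, $1\le j\le k-1$. Their sum is fixed by $r_u$, so it is orthogonal to $u$. Hence $c(u,v)=-\sum t_j/(k-1)$, which does not depend on the vertex. $\Diamond$

The next lemma recovers a function from its hyperplanes.

**Lemma 2.** *Let $f_0$ have finite order on generic lines, and let three flat levels of $f$ coincide, as sets, with three levels of $f_0$. Suppose that each of their hyperplanes has a point lying on exactly one hyperplane of each of the three levels. Suppose also that one of the levels has infinitely many hyperplanes, not all parallel. Then $f$ is a Möbius transform of $f_0$.*

**Proof.** Normalize the levels of both functions to $0,\infty,1$, with $1$ the distinguished level. By Lemma 1(ii) all multiplicities are one, so $f=e^uf_0$ with $u$ entire. The level $1$ is connected and $e^u=1$ on it, so we may take $u=0$ there.

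On a generic line, Nevanlinna's second main theorem shows that $f$ has finite order. So on this line $u$ is a polynomial with infinitely many zeros. Hence $u=0$. $\Diamond$

To compute $e(f)$ in examples, note that a hyperplane in a level of $\psi(\ell_1/\ell_0,\dots,\ell_m/\ell_0)$ has its equation in the span of $\ell_0,\dots,\ell_m$. So $e(f)+1$ is at least the dimension of the span of the forms.

## 3. Fractional functions with many flat levels

### 3.1. Three and four levels

The numerator, the denominator and their difference in a cross-ratio are all products of two differences. For each admissible $\varphi$, the equation $\varphi(x)=\varphi(x')$ means $x=\gamma x'$ for some $\gamma$ in a discrete group of motions of $\mathbb C$. So the levels $0,1,\infty$ of $f_4$ are flat, and $e(f_4)=4$. For $\varphi=\wp$ this is the three-term identity of Weierstrass for the sigma function. We prove a converse.

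**Theorem 1.** *If $f$ has three flat levels, then $e(f)\le4$. If equality holds, then $f$ is equivalent to $f_4$ for one of the listed functions $\varphi$.*

**Proof.** The bound follows from Prop. 2. Let $e(f)=n=4$. Put the origin at a vertex, choosing one with $m\ge3$ if there is any, and use the coordinates of Prop. 2(i).

Let $u$ be any form in the class of $x_1-x_2$, not necessarily vanishing at the origin. Write its linear part as $y+z$, with $y\in\operatorname{Lin}\{x_1,x_2\}$ and $z\in\operatorname{Lin}\{x_3,x_4\}$. We claim that $y=0$ or $z=0$.

Otherwise choose $i\in\{1,2\}$ and $j\in\{3,4\}$ with $y\notin\mathbb Cx_i$ and $z\notin\mathbb Cx_j$. Then $u$ vanishes at a point $q$ of the line $x_1=x_2=x_j=0$, and $q$ is a vertex.

At $q$ the form $u$ is orthogonal to $x_1$ and $x_2$. Indeed, if $m=2$ at all vertices, then distinct forms of one class are always orthogonal. If $m\ge3$ at the origin, then $\operatorname{Lin}\{x_1,x_2\}$ contains three forms of the class of $u$. It is therefore one of the two orthogonal planes carrying this class at $q$, and $u$ lies in the other. Consequently

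$$c(u,x_i-\zeta x_j)=\zeta\,c(u,x_i-x_j)\qquad(\zeta^m=1).$$

The same argument on the line $x_i=x_3=x_4=0$ shows that the left side does not depend on $\zeta$. Since $c\ne0$, this proves the claim.

By symmetry, each form involves only the variables of one block of its partition. No form involves just one variable. For instance, if $x_1-a$ belonged to $12|34$, then the third form in the span of $x_1-a$ and $x_2-x_4$ would involve three variables. So the hyperplanes are

$$x_i=\gamma x_j,\qquad\gamma\in\Gamma_{ij},$$

where $\Gamma_{ij}=\Gamma_{ji}^{-1}$ is a set of affine bijections of $\mathbb C$ containing the identity.

For distinct $i,j,l$, the third hyperplane through the intersection of $x_i=\gamma x_j$ and $x_j=\delta x_l$ must be $x_i=\gamma\delta x_l$. Thus $\Gamma_{ij}\Gamma_{jl}\subseteq\Gamma_{il}$, and all these sets equal one group $\Gamma$.

By local finiteness, $\Gamma$ acts properly discontinuously. It contains a nontrivial rotation. It is infinite, since the hyperplanes have no common point. By the classical list of such groups, $\Gamma$ is affinely conjugate to $\{x\mapsto\pm x+2\pi j\}$, or to a lattice extended by rotations of order 2, 3, 4 or 6. The orbits of these groups are the fibres of $\cos$, $\wp$, $\wp'$, $\wp^2$ and $\wp^3$, respectively. Lemma 2 finishes the proof. $\Diamond$

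**Proposition 3.** *The function $f_3$ has four flat levels, and $e(f_3)=3$.*

**Proof.** Let $G_0=\sigma(\theta x)\sigma(\theta y)\sigma(\theta z)$ and

$$G_j=\prod_{a=0}^2\sigma(x+\omega^ay+\omega^{j-a}z),\qquad j=1,2,3.$$

These functions have pairwise different hyperplanes as zeros. Put $\Lambda_0=(\theta^{-1}\mathbb Z[\omega])^3$ and

$$\Lambda=\{(x,y,z)\in\Lambda_0:\ x+y+z\in\mathbb Z[\omega]\}.\tag{2}$$

The lattice $\Lambda$ has index three in $\Lambda_0$, and all twelve arguments map it into $\mathbb Z[\omega]$. For $a\in\mathbb Z[\omega]$ and a constant $\kappa$,

$$\sigma(t+a)=(-1)^{|a|^2}e^{\kappa\bar a(t+a/2)}\sigma(t).$$

The three arguments of each $G_j$ satisfy $\sum|\ell_\nu|^2=3(|x|^2+|y|^2+|z|^2)$. Hence all four functions have the same multipliers under $\Lambda$, and $G_j/G_0$ is an even $\Lambda$-periodic function.

Consider the $\Lambda$-periodic meromorphic functions with poles bounded by the divisor of $G_0$. This divisor is a principal polarization of $\mathbb C^3/\Lambda_0$. So the space is a sum of three one-dimensional spaces, one for each character of $\Lambda_0/\Lambda$. The map $p\mapsto-p$ interchanges the two nontrivial characters, so the even functions form a two-dimensional space. Thus $G_0,\dots,G_3$ lie in a pencil. Their forms span all affine functions, so $e(f_3)=3$. $\Diamond$

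**Theorem 2.** *If $f$ has four flat levels, then $e(f)\le3$. If equality holds, then $f$ is equivalent to $f_3$.*

**Proof.** The bound follows from Prop. 2. Let $e(f)=n=3$, and put the origin at a vertex. Let $u$ be any form, with linear part $u_0$. Choose the coordinates of Prop. 2(ii) so that the class of $u$ contains $x,y,z$. We claim that $u_0$ is proportional to one of them. Suppose not.

Write $[a,b,d]=\omega^ax+\omega^by+\omega^dz$. Two such forms $v,v'$ differing in exactly one entry span one of nine planes. If this plane does not contain $u_0$, then $u,v,v'$ vanish at a common vertex. There $u$ is orthogonal to $v-v'$, which is a form of its own class. Hence $c(u,v)=c(u,v')$.

Any two of the nine planes meet in a form. So there is a form $[a,b,d]$ lying in all those planes that contain $u_0$. After multiplying the coordinates by cube roots of unity, it is $[0,0,0]$. No step of the chain

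$$[0,1,2],\quad[1,1,2],\quad[1,2,2],\quad[1,2,0]$$

spans a plane containing $[0,0,0]$. So $c(u,\cdot)$ is constant along the chain. The last form is $\omega$ times the first, and $c\ne0$. This contradiction proves the claim.

Thus there are only twelve directions, and all of them occur at each vertex. Let $\mathcal V$ be the set of vertices. Take as coordinates any three independent forms through the origin, not all of one class. Any three hyperplanes of the family parallel to these meet in a vertex, so $\mathcal V$ is the product of its three projections.

Apply this to $(s,y,z)$, $(s',y,z)$ and $(s,s',z)$, where $s=x+y+z$, $s'=s+(\xi-1)y$, and $\xi=\omega$ or $\omega^2$. With $S=s(\mathcal V)$ and $Y=y(\mathcal V)$ we get

$$s'(\mathcal V)=S,\qquad S+(\xi-1)y=S\ \ (y\in Y),\qquad(\xi-1)Y=S.$$

The same holds with $z$ in place of $y$. So $S$ is a discrete additive group, invariant under multiplication by $\omega$. It is nonzero, since the hyperplanes have no common point. After scaling, $S=\mathbb Z[\omega]$ and $\mathcal V$ is the lattice (2). Hence the four levels are those of $f_3$, and Lemma 2 applies. $\Diamond$

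### 3.2. Six levels

By Prop. 2, five flat levels force $n\le2$. In this subsection $k=6$ and $e(f)=n=2$, so the lines are neither all parallel nor all concurrent.

As in [14, 15], we use the curvature of the level curves. The degree counts available there are replaced by value distribution theory along a single line. We use the standard notation and results of [8].

Make the six values $\lambda_j$ finite, and put

$$\Pi(t)=\prod_j(t-\lambda_j),\qquad B(f)=f_y^2f_{xx}-2f_xf_yf_{xy}+f_x^2f_{yy},\qquad\Phi=\frac{B(f)}{\Pi(f)}.$$

The implicit function $y=p(x)$ of a level curve satisfies $B(f)=-f_y^3p''$. The expression $B(f)$ is invariant under affine maps of determinant one, and $B(1/f)=-f^{-6}B(f)$.

Let $H=\{y=0\}$ be one of our lines, of level $\lambda$ and multiplicity $m$, and write

$$f=\lambda+y^m\rho(x)+O(y^{m+1}).$$

By Lemma 1(ii), the poles of $\rho$ are the base points on $H$, each of order $m$. Its zeros are the other points where lines cross $H$, and the order of a zero is the total multiplicity of the crossing lines. Substitution gives

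$$\Phi=y^{2m-2}\Big(\frac{m\Psi(x)}{\Pi'(\lambda)}+O(y)\Big),\qquad\Psi=m\rho\rho''-(m+1)\rho'^2.\tag{3}$$

So $\Phi$ has no poles along the lines. By the formula for $B(1/f)$, it has none along $f=\infty$ either. Hence $\Phi$ and $\Psi$ are entire.

We write $S(r)$ for a quantity which is $o(T(r,\rho))$ outside a set of finite measure.

**Lemma 3.** *The function $\rho$ has infinitely many poles, $\Psi\not\equiv0$, and $T(r,\Psi)=S(r)$. The simple zeros of $\rho$ have counting function $T(r,\rho)+S(r)$.*

**Proof.** Put the origin at a point of $H$ which is not a base point. By local finiteness, the lines of the other classes are $1+\alpha x+\beta y=0$ with bounded $\alpha,\beta$. Let $d(x)$ be the minimum of 1 and the distance from $x$ to the poles of $\rho$.

Considering the cases $|\alpha x|\le1/2$ and $|\alpha x|>1/2$, we see that these lines miss the disc $\{x\}\times\{|y|<\delta\}$ with $\delta=c_0d(x)/(1+|x|)$, where $c_0>0$. On this disc $f$ omits five fixed values. The Schwarz lemma, applied to a lift of $f$ to the unit disc, gives $|\rho(x)|\le C\delta^{-m}$. Thus

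$$|\rho(x)|\le C'\Big(\frac{1+|x|}{d(x)}\Big)^m.\tag{4}$$

If $\rho$ has finitely many poles, then only finitely many $\alpha$ are nonzero, and $\delta$ can be taken constant for large $|x|$. Then $\rho$ is rational and bounded at infinity, so the entire function $\Psi$ vanishes identically.

If $\Psi\equiv0$, then $\rho^{-1/m}$ is affine, so $\rho$ has no zero and at most one pole. Every line is then parallel to $H$ or passes through one base point $p\in H$. Since the lines are neither all parallel nor all concurrent, some line $H'\ne H$ parallel to $H$ meets a line of another class through $p$. Only two lines pass through this base point, which is impossible. The first two assertions follow.

Let $\varepsilon=1/(2T(r,\rho))$. On $|x|=r$ we have

$$\log\frac1{d(x)}\le\log^+\frac1\varepsilon+2\log^+\sum_{|a|\le r+\varepsilon}|x-a|^{-1/2},$$

where $a$ runs over the poles. Each summand has bounded mean on the circle. The number of summands is $O(r\varepsilon^{-1}T(r+2\varepsilon,\rho))$. By Borel's lemma, $T(r+2\varepsilon,\rho)\le2T(r,\rho)$ outside a set of finite measure. So (4) and the concavity of the logarithm give $m(r,\rho)=S(r)$.

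By the lemma on the logarithmic derivative, $m(r,\Psi/\rho^2)=S(r)$. Hence $T(r,\Psi)=m(r,\Psi)=S(r)$, and

$$2m(r,1/\rho)\le m(r,\Psi/\rho^2)+m(r,1/\Psi)=S(r).$$

Thus $N(r,1/\rho)=T(r,\rho)+S(r)$. A zero of order $j\ge2$ is a zero of $\Psi$ of order at least $2j-2\ge j$, so multiple zeros contribute only $S(r)$. $\Diamond$

**Lemma 4.** *All the lines have multiplicity one, and $\Phi$ equals one nonzero constant on all of them. Exactly six lines pass through each base point.*

**Proof.** First let $m=1$. Then $\eta=1/\rho$ satisfies

$$\eta''=-\Psi\eta^3.\tag{5}$$

We apply the classical Painlevé test at a simple zero of $\rho$. There $\Psi\ne0$, so we can introduce a local variable $X$ by $X'^3=-\Psi/2$. Put $K=\Psi'/(3\Psi)$ and $\eta=X'^{-1/2}W(X)$. Then

$$W_{XX}=2W^3+qW,\qquad q=\frac{K'-K^2/2}{2X'^2}.$$

Let $t=X-X_0$ vanish at our point, and write $\pm W=t^{-1}+\sum_{j\ge0}a_jt^j$ and $q=\sum q_jt^j$. The coefficients of $t^{-2}$, $t^{-1}$ and $t$ give

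$$a_0=0,\qquad6a_1+q_0=0,\qquad6a_1^2+q_0a_1+q_2=0.$$

So $q_2=0$. This says that the meromorphic function

$$D=2X'^4q_{XX}=\Big(\frac d{dx}-3K\Big)\Big(\frac d{dx}-2K\Big)\Big(K'-\frac{K^2}2\Big)$$

vanishes at every simple zero of $\rho$. Since $T(r,D)=S(r)$, Lemma 3 gives $D\equiv0$.

At a zero of $\Psi$, the function $K$ would have a simple pole with residue $a>0$. Then $D$ would have a pole of order four with leading coefficient $-3a(a+2)(a+1)^2$. So $K$ is entire.

The equation $D=0$ expresses $3K^4$ as a polynomial of degree three in $K$ and its derivatives, with constant coefficients. For transcendental $K$, Clunie's lemma would give $m(r,K)=o(T(r,K))$ outside a set of finite measure. This is impossible for an entire function. So $K$ is a polynomial, and comparison of degrees gives $K=0$. Thus $\Psi$ is a nonzero constant.

By (3), $\Phi$ is a nonzero constant on each simple line and vanishes on each multiple line. By Lemma 3, every line is crossed by a simple one. So all lines are simple. Their union is connected, so the constants agree.

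Now let the origin be a base point, lying on $6w$ lines. The holomorphic vector field $V=h^2(f_y,-f_x)$ has order at least $2w-1$ there, is tangent to these lines, and satisfies

$$\det(V,DV\cdot V)=-\Phi F_1\cdots F_6.$$

If $V_j$ is its homogeneous part of degree $j$, then $\det((x,y),V_j)$ vanishes on $6w$ lines. So $V_j$ is a multiple of the radial field for $j<6w-1$. The left side is zero for any multiple of the radial field. Its order is therefore at least $2(2w-1)+(6w-1)-1=10w-4$. The right side has order $6w$, so $w=1$. $\Diamond$

Let $\varpi$ be the least positive zero of sl, and put $s(x)=\operatorname{sl}(\varpi x)/\varpi$. This is an elliptic function of order two, with period lattice $(1+i)\mathbb Z[i]$ and zero set $\mathbb Z[i]$. It satisfies

$$s''=-2\varpi^4s^3,\quad s'(0)=1,\quad s(ix)=is(x),\quad s(x+a)=\epsilon_as(x),$$

where $a\in\mathbb Z[i]$ and $\epsilon_a=(-1)^{|a|^2}$. Hence the level $i^\nu$ of $s(x)/s(y)$ consists of the lines

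$$x=a+\epsilon_ai^\nu y,\qquad a\in\mathbb Z[i].\tag{6}$$

The levels $0$ and $\infty$ are flat too. So $f_2$ has six flat levels, and $e(f_2)=2$.

**Theorem 3.** *If $e(f)\ge2$, then $f$ has at most six flat levels. If it has six, then it is equivalent to $f_2$.*

**Proof.** A seventh flat level would contain a line through a base point. On this line $\Phi$ would vanish, contrary to Lemma 4.

By (5) and uniqueness for the initial value problem, on each line $H$ the function $\eta$ is a multiple of $s$ in a suitable affine parameter. So the base points on $H$ form a set $p+\mathbb Z[i]e_H$, with a vector $e_H$ unique up to a power of $i$. We claim:

$(*)$ *For nonparallel lines $H,H'$ of different levels, $\det(e_H,e_{H'})^4$ depends only on the two levels.*

Let $\Phi_0$ be the constant of Lemma 4. Centre coordinates of determinant one at $H\cap H'$, with $H=\{y=0\}$ and $e_H=(1,0)$. Then $\rho=\beta/s(x)$, and (3) and (5) give $2\varpi^4\beta^2=\Phi_0\Pi'(\lambda)$.

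There are also coordinates $(u,v)$ of determinant one in which the quotient of the linear terms of $g$ and $h$ is $u/v$. In these, $e_H=\kappa(\lambda,1)$ and $y=\kappa(\lambda v-u)$ for some $\kappa$, while $v=\kappa x$ on $H$. Hence $\beta=-\kappa^{-2}$, and $\kappa^4$ depends only on $\lambda$. Since $\det(e_H,e_{H'})=\kappa\kappa'(\lambda-\lambda')$, this proves $(*)$. The statement $(*)$ is unaffected by affine and Möbius changes.

Now fix $H=\{y=0\}$, with base points $\mathbb Z[i]$. Normalize the values so that $H$ has level $\infty$ and the other five levels $t_j$ have sum zero. After scaling $y$ we have $1/f=y/s(x)+O(y^2)$. So the line of level $t_j$ through $(a,0)$ is

$$x=a+\mu y,\qquad\mu=\alpha_a+\epsilon_at_j,$$

where $\alpha_a$ does not depend on $j$.

For such a line $H'$ we have $e_{H'}=\det(e_H,e_{H'})\,(\mu,1)$. Take two of them, of levels $t_j\ne t_l$, with slopes $\mu,\mu'$. By $(*)$, the number $(\mu-\mu')^4$ is either zero or a constant depending only on $j,l$. Two lines through the same $(a,0)$ show that this constant is $(t_j-t_l)^4$.

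Choose any $a,b$ with $\epsilon_a=1$ and $\epsilon_b=-1$, and put $z_j=t_j+(\alpha_a-\alpha_b)/2$. Then $(z_j+z_l)^4$ is either zero or $(z_j-z_l)^4$, that is,

$$z_jz_l(z_j+z_l)(z_j^2+z_l^2)=0\qquad(j\ne l).$$

So the nonzero $z_j$ have equal fourth powers. Being five distinct numbers, the $z_j$ are $0,\pm z,\pm iz$. Their sum is zero, so $\alpha_a=\alpha_b$. Thus all $\alpha_a$ are equal.

After a shear and scalings of $f$ and $y$, we have $\alpha_a=0$, and the $t_j$ are $0,\pm1,\pm i$. The lines of level $i^\nu$ that meet $H$ are now exactly the lines (6).

Apply the same result to $1/f$ and the line $x=0$. At all base points of this line, the lines with $1/f=0$ have the same direction, namely that of $H$. So no line of level $i^\nu$ is parallel to $H$. The four levels $i^\nu$ therefore coincide with those of $s(x)/s(y)$, and Lemma 2 applies. $\Diamond$

### 3.3. Real levels

Finite real 4-nets do not exist (see [18]), but $f_1$ has the four real flat levels $0,\infty,\pm1$. We show that its configuration is the only one. A related classification, of locally finite arrangements without double points, is given in [1, Th. 8].

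**Proposition 4.** *Let a locally finite family of lines in $\mathbb R^2$ be coloured with four colours. Suppose that every point lying on two colours (a base point) lies on all four, that a base point exists, and that the lines are not concurrent. Then in suitable affine coordinates the colour classes are the levels $0,\infty,1,-1$ of $\sin\pi x/\sin\pi y$.*

**Proof.** *Step 1.* Let $\Delta$ be a triangle whose sides lie on lines of the family. The lines cut it into finitely many convex cells. Call a corner of a cell a *change* if its two sides have different colours. For a vertex $p$ of $\Delta$, let $w_p$ be the number of changes at $p$ inside $\Delta$. Put $w_p^*=w_p$ if $w_p>0$, and $w_p^*=2$ otherwise. We show that

$$\sum_pw_p^*\le4,\quad\text{provided some }w_p>0.\tag{7}$$

Let there be $I$ base points inside $\Delta$ and $J$ on its open sides. A half-turn about a base point, starting from a line, meets all four colours and returns to the first. So the total number $N$ of changes satisfies

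$$N\ge8I+4J+\sum w_p.$$

In each cell, join every change to the next one by a chord. A cell with exactly two changes gives the same chord twice. This produces $N$ chords. They do not cross, and they contain no base points other than their ends. Extend them to a triangulation whose vertices are the base points in $\Delta$ and the vertices of $\Delta$. It has $2I+J+1$ triangles.

Charge each chord to an adjacent triangle, on a side of the chord where its cell lies. A side of a triangle is charged by at most one cell. So it is charged at most twice, and twice only if that cell has exactly two changes.

If all three sides of a triangle are charged, no line meets its interior. It then lies in one cell with at least three changes, and receives three charges. Hence every triangle receives at most four.

If $w_p=0$, no chord ends at $p$. A triangle with one such vertex receives at most two charges, and a triangle with two receives none. Therefore

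$$N\le4(2I+J+1)-2\,\#\{p:w_p=0\},$$

and (7) follows.

*Step 2.* Let $H$ be a line of the family and $p\notin H$ a base point. The lines through $p$, in cyclic order, show at least four changes of colour. The two outermost among those meeting $H$ bound a triangle with $H$.

In this triangle $w_p$ counts all these changes but at most one if no line through $p$ is parallel to $H$. Otherwise it counts all but at most two. On the other hand, (7) gives $w_p\le2$. We conclude that:

* a line through $p$ is parallel to $H$;
* it is the only line of its colour through $p$;
* its two neighbours at $p$ meet $H$ in base points, since $w^*=1$ at those vertices.

It follows that every line through $p$ misses some base point, and so has a parallel not through $p$. Thus exactly four lines pass through each base point, and there are just four directions. Every line has at least two base points, so any two lines of cyclically neighbouring directions meet in a base point.

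*Step 3.* Put the origin at a base point. Take the four directions, in cyclic order, to be given by $y$, $x-y$, $x$ and $x+\tau y$, with $\tau>0$. Let $Y,U,X,V$ be the sets of values of these functions on the corresponding lines.

The base points on the two axes give $U=V$ and $V=-\tau U$. Since $U$ is locally finite and $U\ne\{0\}$, we get $\tau=1$ and $U=-U$. The base points $(u+y,y)$ and $(x,x-u)$ give

$$U+Y\subseteq X,\qquad U+2Y\subseteq U,\qquad X+U\subseteq Y.$$

So $X=Y$, and $Y$ is invariant under the group generated by $U$. This group is discrete, and we scale it to $\mathbb Z$. The inclusions then give $U=\mathbb Z$, and $Y=\mathbb Z$ or $Y=\frac12\mathbb Z$. The substitution $(x,y)\mapsto(x+y,x-y)$ turns the second case into the first.

The base points are now $\mathbb Z^2$. The lines $x-y=j$ and $x+y=l$ with $j+l$ odd meet outside $\mathbb Z^2$, so they have the same colour. This gives the levels $1$ and $-1$. The horizontal and vertical lines carry the other two colours, and each horizontal line differs in colour from each vertical one. $\Diamond$

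**Theorem 4.** *If $e(f)\ge2$, then $f$ has at most four real flat levels. If it has four, then it is equivalent to $f_1$. If $e(f)=4$ and $f$ has three real flat levels, then it is equivalent to $f_4$ with $\varphi=\cos$. In both equivalences the affine map can be taken real.*

**Proof.** Take four real flat levels. By Prop. 2, $n\le3$. The case $n=3$ is impossible, since the four forms $x$ and $\xi x+y+z$, $\xi^3=1$, have a nonreal cross-ratio. So $n=2$, and Prop. 4 and Lemma 2 give the equivalence with $f_1$.

A fifth real flat level would have a line of a fifth direction through a base point. But the levels $0,\infty,1$ of $f_1$ already use four directions. This contradicts Prop. 4, applied to these three levels and the fifth.

For the statement on $f_4$, use the proof of Th. 1. The offsets of parallel real hyperplanes lie on a real line in $\mathbb C$, so $\Gamma$ contains no lattice of rank two. Hence $\varphi=\cos$. The hyperplanes $x_i\pm x_j=0$ and $x_i\pm x_j=2\pi$ are real, so the $x_i$ are real affine functions. $\Diamond$

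Theorems 1–4 give all upper bounds and uniqueness statements in the table of the Introduction. The entries not covered by $f_1,\dots,f_4$ are attained by

$$\frac{\cos x-\cos z}{\cos y-\cos z}\qquad\text{and}\qquad\frac{\sin x_1}{\sin x_2\cdots\sin x_n}.$$

We end with the resulting test for pseudolinearity.

**Theorem 5.** *Let $g,h$ be entire and real on $\mathbb R^n$. Suppose that $f=g/h$ has seven flat levels, or five real flat levels. Then $f=\psi(\ell_1/\ell_0)$ with affine $\ell_0,\ell_1$ and meromorphic $\psi$. Moreover, $f$ is pseudolinear on every open convex set in $\mathbb R^n$ on which $h$ and $\nabla f$ do not vanish. Neither seven nor five can be lowered.*

**Proof.** By Th. 3 or Th. 4 we have $e(f)=1$, so all levels are flat. Near a point with nonzero gradient the level set is smooth, so it coincides with its tangent hyperplane. Thus $f$ is locally pseudolinear at every point of the given set. On an open convex set this implies pseudolinearity [10; 11, Props. 1 and 2]. The functions $f_2$ and $f_1$ show that the numbers are sharp. $\Diamond$

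**Remark.** Flatness concerns the whole complex level. For quadratic fractions it follows from local pseudolinearity at one point with nonzero gradient, but in general it is a stronger assumption. We have not classified the functions of two variables with exactly five flat levels. One example is $\wp(x)/\wp(y)$ for the lattice $\mathbb Z[\omega]$.
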